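# THE GAMMA MINIMAX HILBERT–SCHMIDT RISK OF QUANTUM STATE ESTIMATION, TO WITHIN O(1/n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown density operator on a separable Hilbert space is estimated from $n$ copies under squared Hilbert–Schmidt loss. All joint measurements are allowed, and the mean of the prior is known to lie in a convex set $\mathcal G$. We prove that the gamma minimax risk differs by at most $13/(n+1)$ from $1-(1-\varepsilon)^2$, where $\varepsilon=\sup_{\sigma\in\mathcal G}\operatorname{tr}\sigma(I+(n+1)\sigma)^{-1}$. This holds for every $n$, every dimension and every such $\mathcal G$. We deduce a Pinsker theorem, with the sharp constant, for mixed states in Sobolev classes.

*2020 Mathematics Subject Classification*: 62C20, 62G05, 81P50.

*Key words and phrases*: gamma minimax estimation, nonparametric estimation, quantum tomography, Pinsker constant.

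## 1. Introduction

Let $H$ be a complex separable Hilbert space and let $\rho$ be an unknown element of the set of states

$$\mathcal S=\{\text{positive operators on }H\text{ with trace }1\}.$$

States of rank one are called *pure*. A sample of size $n\ge1$ is a system in the state $\rho^{\otimes n}$. An estimator $\hat\rho$ is a positive operator valued measure $M$ on $H^{\otimes n}$ whose outcomes are self-adjoint Hilbert–Schmidt operators. The outcome has the distribution $\operatorname{tr}\rho^{\otimes n}M(\cdot)$. The risk function is

$$R(\hat\rho,\rho)=E_\rho\|\hat\rho-\rho\|^2,\qquad \|A\|^2=\operatorname{tr}A^*A. \tag{1}$$

For a prior $\pi$ on $\mathcal S$ put $r(\hat\rho,\pi)=E_\pi R(\hat\rho,\rho)$ and $\nu(\pi)=E_\pi\rho$. Given a nonempty convex set $\mathcal G\subset\mathcal S$, let

$$\Gamma=\{\pi:\nu(\pi)\in\mathcal G\},\qquad R_\Gamma=\inf_{\hat\rho}\sup_{\pi\in\Gamma}r(\hat\rho,\pi).$$

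We call $R_\Gamma$ the $\Gamma$*-minimax risk*.

Wilczyński (2003) solved the corresponding problem for the mean of a bounded vector under an unknown probability distribution. He allowed an arbitrary convex constraint on the prior means of the relevant moments. The optimal rule is affine, and the Dirichlet processes of Ferguson (1973) form a least favourable sequence. In particular, if $\dim H<\infty$ and all states are diagonal in a known basis, his theorem gives the value

$$\sup_{\sigma\in\mathcal G}\frac{1-\operatorname{tr}\sigma^2}{(\sqrt n+1)^2}.$$

This is less than $1/n$ in every dimension.

When the basis is unknown, the measurement has to be chosen too, and the risk can be of much larger order. We show that it is still given by a single concave maximization over $\mathcal G$. Throughout, put

$$m=n+1,\qquad \varepsilon(\sigma)=\operatorname{tr}\sigma(I+m\sigma)^{-1},\qquad \varepsilon_\Gamma=\sup_{\sigma\in\mathcal G}\varepsilon(\sigma),\qquad \kappa(\varepsilon)=1-(1-\varepsilon)^2 .$$

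Theorem 1 states that

$$-\frac2m\le R_\Gamma-\kappa(\varepsilon_\Gamma)\le\frac{13}m .$$

This is not an exact formula, but it gives the leading term whenever $n\varepsilon_\Gamma\to\infty$, even if $H$ and $\mathcal G$ vary with $n$. Nothing is assumed about the rank or the spectral gaps of $\rho$. The upper bound is achieved with a measurement that does not depend on $\mathcal G$. The lower bound uses only pure states, so knowing that $\rho$ is pure lowers the $\Gamma$-minimax risk by at most $15/m$.

Theorem 2 transfers the result to the ordinary minimax risk under an energy constraint, provided $n\varepsilon_\Gamma/\log n\to\infty$. For instance, over all states of one light mode with mean photon number at most $L$, the minimax risk is asymptotic to $\sqrt{8L/(3n)}$.

Most earlier work assumes a finite dimension $d$. Hayashi (1998) treated pure states, and Keyl (2006) introduced a covariant measurement for mixed ones. O'Donnell and Wright (2016) bounded the risk (1) of Keyl's estimator by $(4d-3)/n$; see also Haah *et al.* (2017). Pelecanos, Spilecki and Wright (2025) found an unbiased version with risk at most $2d/n+d^2E\ell/n^2$, where $\ell$ is the number of rows of the observed Young diagram. Lahiry and Nussbaum (2021) obtained sharp local constants for fixed dimension and rank.

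In infinite dimension, Butucea, Guţă and Nussbaum (2018) found the rates for pure states in Sobolev classes. Lahiry and Nussbaum (2022) proved the analogue of the theorem of Pinsker (1980), again for pure states. We know of no earlier sharp constant over such classes of mixed states.

Our proof borrows Pinsker's linear filter and uses Keyl's measurement in a Gaussian form. A Gaussian joint measurement also appears in Nayak and Zhou (2026). The device of adjoining one further copy and applying Pieri's rule comes from O'Donnell and Wright (2016) and Pelecanos *et al.* (2025), where Clebsch–Gordan computations related to (9) below can be found. Our priors generalize the Scrooge ensemble of Jozsa, Robb and Wootters (1994), which corresponds to $m=1$. The main new step is to filter each column of the Young diagram separately and to bound its contribution by a variational inequality.

## 2. Gamma minimax estimate

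Call $T$ a *filter* if $0\le T\le I$ and $\operatorname{tr}T^2<\infty$. With $T_\sigma=m\sigma(I+m\sigma)^{-1}$, completing the square gives

$$\operatorname{tr}\sigma(I-T)^2+\frac{\operatorname{tr}T^2}{m}=\varepsilon(\sigma)+\operatorname{tr}(T-T_\sigma)(\sigma+I/m)(T-T_\sigma). \tag{2}$$

The filters with $\operatorname{tr}T^2\le m$ form a convex, weakly compact set of Hilbert–Schmidt operators, which contains every $T_\sigma$. The left side of (2) is affine in $\sigma$, and convex and weakly lower semicontinuous in $T$. By the minimax theorem of Fan (1953), there is a filter $T_\Gamma$ such that

$$\operatorname{tr}\sigma(I-T_\Gamma)^2+\frac{\operatorname{tr}T_\Gamma^2}{m}\le\varepsilon_\Gamma\qquad\text{for all }\sigma\in\mathcal G. \tag{3}$$

If $\varepsilon_\Gamma$ is attained at $\sigma$, then $T_\Gamma=T_\sigma$ by (2).

We now describe the measurement. First let $H=\mathbb C^d$. Let $\gamma$ be the law of a $d\times d$ matrix $Y$ with independent standard complex normal entries. Give the polynomials in the conjugate entries $\bar Y_{j\alpha}$ the inner product of $L^2(\gamma)$. Multiplication by $\bar Y_{j\alpha}$, denoted by $a_{j\alpha}^*$, has the adjoint $a_{j\alpha}=\partial/\partial\bar Y_{j\alpha}$. Put $F_{\alpha\beta}=\sum_ja^*_{j\alpha}a_{j\beta}$.

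For a Young diagram $\lambda$ with $n$ boxes and row lengths $\lambda_1\ge\dots\ge\lambda_d\ge0$, define the space of polynomials

$$V_\lambda=\{f:\ F_{\alpha\alpha}f=\lambda_\alpha f\text{ for all }\alpha,\quad F_{\alpha\beta}f=0\text{ for }\alpha<\beta\}.$$

Under the action $f\mapsto f(U^{-1}Y)$, this is the irreducible representation of the unitary group with highest weight $\lambda$. Schur–Weyl duality gives

$$H^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes\mathbb C^{f_\lambda},\qquad \rho^{\otimes n}=\bigoplus_\lambda\rho_\lambda\otimes I,$$

where $f_\lambda$ is the number of standard tableaux of shape $\lambda$. For both facts see Goodman and Wallach (2009).

We first observe $\lambda$. We then perform the measurement on $V_\lambda$ which, for a unit vector $f$, returns $Y$ with density $|f(Y)|^2$ with respect to $\gamma$.

If $\dim H=\infty$, then $Y$ is an infinite array and $V_\lambda$ is the closure of the increasing union of the above spaces. The construction is independent of the basis, since $\gamma$ is unitarily invariant.

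Let $Y_c$ consist of the first $c$ columns of $Y$. For a filter $T$, the columns of $TY_c$ almost surely belong to $H$. Let $\operatorname{pr}(TY_c)$ be the orthogonal projection onto their span. Put

$$T_1=(2T-I)_+,\qquad P_u=\mathbf 1\{(I-T_1)^2\le u\},\quad 0<u<1.$$

The spectral projections $P_u$ have finite rank. Define

$$\Theta_c=\begin{cases}\operatorname{pr}(TY_c),&c\le7,\\[2pt] \frac12\operatorname{pr}(T_1Y_c)+\frac12\int_0^1\operatorname{pr}(P_uY_c)\,du,&c\ge8.\end{cases}$$

We write $\sum_{c\in\lambda'}$ for a sum over the columns of $\lambda$, where $c$ is the height of the column. For $0\le a\le1$ let

$$\hat\rho_{T,a}=\frac am\,\Lambda,\qquad \Lambda=\sum_{c\in\lambda'}\Theta_c. \tag{4}$$

Denote by $\hat\rho_\Gamma$ the estimator (4) with $T=T_\Gamma$ and $a=1-\varepsilon_\Gamma$.

**THEOREM 1.** *For every $n\ge1$, every separable $H$ and every nonempty convex $\mathcal G\subset\mathcal S$,*

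$$\kappa(\varepsilon_\Gamma)-\frac2m\ \le\ R_\Gamma\ \le\ \sup_{\pi\in\Gamma}r(\hat\rho_\Gamma,\pi)\ \le\ \kappa(\varepsilon_\Gamma)+\frac{13}m. \tag{5}$$

*The lower bound remains true if $\Gamma$ is restricted to priors concentrated on pure states.*

The order of the remainder cannot be improved. If $\mathcal G$ consists of one pure state, then $R_\Gamma=0$ while $\kappa(\varepsilon_\Gamma)\sim2/m$.

The theorem rests on a bound for the risk function of (4) and on a family of nearly least favourable priors. We state both, deduce the theorem, and then prove them.

**PROPOSITION 1.** *For every filter $T$, every $a\in[0,1]$ and every state $\rho$,*

$$R(\hat\rho_{T,a},\rho)\le\Big(1-\frac{an}m\Big)^2\operatorname{tr}\rho^2+2a\Big(\operatorname{tr}\rho(I-T)^2+\frac{\operatorname{tr}T^2}m\Big)+\frac{12a}m. \tag{6}$$

**PROPOSITION 2.** *For every state $\sigma$ of finite rank there is a prior $\pi_\sigma$ on pure states such that $\nu(\pi_\sigma)=\sigma$ and, for every estimator,*

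$$r(\hat\rho,\pi_\sigma)\ge\kappa(\varepsilon(\sigma))-2/m .$$

*Proof of Theorem 1.* Write $\varepsilon=\varepsilon_\Gamma$ and $a=1-\varepsilon$. Integrate (6) with respect to $\pi\in\Gamma$, and use $\operatorname{tr}\rho^2\le1$ and (3). This gives

$$r(\hat\rho_\Gamma,\pi)\le\Big(\varepsilon+\frac am\Big)^2+2a\varepsilon+\frac{12a}m=\kappa(\varepsilon)+\frac{12a+2a(1-a)+a^2/m}{m}\le\kappa(\varepsilon)+\frac{13}m.$$

For the lower bound take $\sigma\in\mathcal G$. By the spectral decomposition, $\sigma=(1-\eta)\sigma'+\eta\sigma''$, where $\sigma',\sigma''$ are states, $\sigma'$ has finite rank, and $\eta\ge0$ is as small as we wish. Let $\pi''$ be a prior on pure states with mean $\sigma''$. Then $(1-\eta)\pi_{\sigma'}+\eta\pi''$ belongs to $\Gamma$, and its Bayes risk is at least $(1-\eta)(\kappa(\varepsilon(\sigma'))-2/m)$. Let $\eta\to0$ and take the supremum over $\sigma$. ∎

For Proposition 1 we need two lemmas, in which $H=\mathbb C^d$. Let $\phi$ be an $H$-valued homogeneous polynomial of degree $n$ in $\bar Y$. Let $h$ be a $\mathbb C^c$-valued one of degree $n+1$. Put $B_c\phi=Y_c^*\phi$, so that $(B_c^*h)_j=\sum_{\alpha\le c}a_{j\alpha}h_\alpha$. Norms of functions of $Y$ are taken in $L^2(\gamma)$.

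**LEMMA 1.** *For every filter $T$,*

$$\|\operatorname{pr}(TY_c)\phi\|^2\ge2\operatorname{Re}\langle\phi,TB_c^*h\rangle-\|TB_c^*h\|^2-\tau\|h\|^2 \tag{7}$$

*with $\tau=\operatorname{tr}T^2$. If $T$ is a projection of rank $r$, then (7) holds with $\tau=(r-c)_+$.*

*Proof.* We may take $T$ diagonal. Since $TY_ch$ lies in the range of $\operatorname{pr}(TY_c)$, the left side of (7) is at least

$$2\operatorname{Re}\langle\phi,TY_ch\rangle-\|TY_ch\|^2 .$$

Here $\langle\phi,TY_ch\rangle=\langle B_cT\phi,h\rangle=\langle\phi,TB_c^*h\rangle$. Moreover,

$$\langle Y_{j\alpha}h_\alpha,Y_{j\beta}h_\beta\rangle=\langle h_\alpha,a_{j\beta}a^*_{j\alpha}h_\beta\rangle=\delta_{\alpha\beta}\|h_\alpha\|^2+\langle a_{j\alpha}h_\alpha,a_{j\beta}h_\beta\rangle .$$

Hence $\|TY_ch\|^2=\|TB_c^*h\|^2+\operatorname{tr}T^2\,\|h\|^2$, which proves the first claim.

Let $T$ be a projection of rank $r$. If $r\le c$, then $\operatorname{pr}(TY_c)=T$ almost surely, and (7) with $\tau=0$ is immediate.

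Suppose $\tau=r-c>0$. We may assume that $\phi$ takes values in the range $\mathbb C^r$ of $T$. Regard $Z=TY_c$ as an $r\times c$ matrix, and put

$$B\phi=Z^*\phi,\qquad P=Z(Z^*Z)^{-1}Z^*,\qquad Q=I_r-P .$$

Then

$$QZ=0,\qquad \operatorname{tr}Q=\tau,\qquad \partial P/\partial\bar Z_{j\alpha}=Z(Z^*Z)^{-1}e_\alpha e_j^TQ.$$

Let $\psi$ be another polynomial of the same kind as $\phi$. As $\psi^*$ is holomorphic, Gaussian integration by parts gives

$$\langle\psi,QB^*h\rangle=\int\psi^*QZh\,d\gamma+\sum_{j,\alpha}\int\Big(\psi^*\frac{\partial P}{\partial\bar Z_{j\alpha}}\Big)_jh_\alpha\,d\gamma=\tau\int\psi^*Z(Z^*Z)^{-1}h\,d\gamma .$$

This is legitimate because $P$ is bounded and is smooth outside an algebraic set of real codimension at least four. Its derivatives are square integrable, since $\int(Z^*Z)^{-1}d\gamma=I/(r-c)$.

Take $h=B\phi$, and let $\hat P$ be the compression of $P$ to the space of these polynomials $\phi$. We obtain $(I-\hat P)B^*B=\tau\hat P$. Thus

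$$\hat P=B^*B(B^*B+\tau)^{-1}=B^*(BB^*+\tau)^{-1}B.$$

It follows that $\|P\phi\|^2=\langle\phi,\hat P\phi\rangle$ is the maximum over $h$ of $2\operatorname{Re}\langle B\phi,h\rangle-\langle h,(BB^*+\tau)h\rangle$. This is (7). ∎

We recall four standard facts. For (a), (b) and (d) see Goodman and Wallach (2009) and Fulton (1997).

**(a)** The space $V_\lambda\otimes H$ is the orthogonal sum, without multiplicities, of the representations $V_\mu$, where $\mu$ is obtained by adding a box to some row $k\le d$ of $\lambda$. Accordingly $\rho_\lambda\otimes\rho=\bigoplus_\mu\rho_\mu$. The sum $X$ of the transpositions of the last tensor factor with each of the first $n$ acts on $V_\mu$ as the scalar $x=\mu_k-k$. On polynomials, $(X\phi)_j=\sum_{i,\alpha}a^*_{i\alpha}a_{j\alpha}\phi_i$.

**(b)** The sum of all transpositions acts on the summand $\lambda$ of $H^{\otimes n}$ as $\frac12(\sum_i\lambda_i^2-\sum_{c\in\lambda'}c^2)$.

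**(c)** With $l_i=\mu_i+d-i$, the Frobenius formula for $f_\mu$ gives

$$\frac{f_\lambda}{f_\mu}=\frac{l_k}m\prod_{i\ne k}\Big(1-\frac1{l_k-l_i}\Big). \tag{8}$$

This is the probability that the hook walk ends in row $k$ (Greene, Nijenhuis and Wilf (1979)). That walk starts at a uniformly chosen box of $\mu$ and moves only right or down.

**(d)** Form a word of $m$ independent letters whose probabilities are the eigenvalues of $\rho$. Its Robinson–Schensted shape equals $\mu$ with probability $f_\mu\operatorname{tr}\rho_\mu$. The number of rows of this shape is the length of the longest strictly decreasing subsequence of the word.

**LEMMA 2.** *Let $\phi$ be a unit vector in $V_\mu\subset V_\lambda\otimes H$, and let $k\le c\le d$. Then*

$$s_c:=\|B_c\phi\|^2=l_k\prod_{c<i\le d}\Big(1-\frac1{l_k-l_i}\Big)>0. \tag{9}$$

*For $T$ and $\tau$ as in Lemma 1,*

$$\|\operatorname{pr}(TY_c)\phi\|^2\ge2-\|(I-T)\phi\|^2-\frac{x+c+\tau}{s_c}. \tag{10}$$

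*Proof.* Put $u_\alpha=\sum_ja^*_{j\alpha}\phi_j$, $w_\alpha=\|u_\alpha\|^2$ and $s_\beta=w_1+\dots+w_\beta$, with $s_0=0$. The coordinates $\phi_j$ lie in $V_\lambda$. Hence $F_{\alpha\alpha}u_\alpha=(\lambda_\alpha+1)u_\alpha$, and $F_{\alpha\beta}u_\beta=u_\alpha$ for $\alpha<\beta$. Consequently,

$$\langle u_\alpha,F_{\alpha\beta}u_\beta\rangle=\begin{cases}(\lambda_\alpha+1)w_\alpha,&\alpha=\beta,\\ w_{\min(\alpha,\beta)},&\alpha\ne\beta.\end{cases} \tag{11}$$

By (a), $B_d^*B_d\phi=(X+d)\phi=l_k\phi$. This gives $s_d=l_k$ and $\sum_\alpha F_{\beta\alpha}u_\alpha=l_ku_\beta$. Taking the inner product with $u_\beta$ and using (11), we get

$$s_{\beta-1}=(x+\beta-1-\lambda_\beta)w_\beta,\qquad 1\le\beta\le d. \tag{12}$$

For $\beta>k$ the coefficient equals $l_k-l_\beta-1\ge1$. This proves (9).

By (11) and (12),

$$\|B_c^*B_c\phi\|^2=\sum_{\beta\le c}\big[(\lambda_\beta+1)w_\beta+2s_{\beta-1}\big]=\sum_{\beta\le c}\big[(x+\beta)s_\beta-(x+\beta-1)s_{\beta-1}\big]=(x+c)s_c .$$

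The compression of $B_c^*B_c$ to $V_\lambda\otimes H$ commutes with the unitary group, so by Schur's lemma it acts on $V_\mu$ as $s_c$. Take $h=B_c\phi/s_c$. Then $B_c^*h=\phi+\chi$, where

$$\chi\perp V_\lambda\otimes H,\qquad \|\chi\|^2=\frac{x+c}{s_c}-1,\qquad \|h\|^2=\frac1{s_c}.$$

The matrix $T$ preserves $V_\lambda\otimes H$. The right side of (7) therefore equals

$$1-\|(I-T)\phi\|^2-\|T\chi\|^2-\tau/s_c .$$

Since $\|T\chi\|\le\|\chi\|$, (10) follows. ∎

*Proof of Proposition 1.* Assume first that $H=\mathbb C^d$. Put

$$b=\operatorname{tr}\rho(I-T)^2,\qquad D=\operatorname{tr}T^2,\qquad r_u=\operatorname{tr}P_u .$$

*Step 1: the norm of $\Lambda$.* We have $0\le\Theta_c\le I$ and $\operatorname{tr}\Theta_c\le c$. Hence $\operatorname{tr}\Theta_c\Theta_{c'}\le\min(c,c')$, and so $\|\Lambda\|^2\le\sum_i\lambda_i^2$. Each transposition has expectation $\operatorname{tr}\rho^2$, so (b) yields

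$$E\|\Lambda\|^2\le n^2\operatorname{tr}\rho^2+E\sum_{c\in\lambda'}c^2. \tag{13}$$

*Step 2: the overlap with $\rho$.* Choose $(\lambda,\mu)$ with probability $f_\lambda\operatorname{tr}\rho_\mu$. Then choose $\phi$ from an orthonormal eigenbasis of $\rho_\mu$ in $V_\mu\subset V_\lambda\otimes H$, with probability proportional to its eigenvalue.

By (a), $\lambda$ has the same law as in the measurement. The diagram $\mu$ has the law in (d), and the conditional law of $k$ given $\mu$ is (8). Moreover,

$$E\operatorname{tr}\rho\Lambda=E\int\phi^*\Lambda\phi\,d\gamma,\qquad Ex=n\operatorname{tr}\rho^2,\qquad E\big(\|(I-T)\phi\|^2\mid\lambda\big)=b. \tag{14}$$

For $c\le7$ put $\beta_c=1$ and $\tau_c=D$. For $c\ge8$ put

$$\beta_c=4,\qquad \tau_c=\frac12\operatorname{tr}T_1^2+\frac12\int_0^1(r_u-c)_+\,du .$$

Note that

$$\int_0^1(I-P_u)\,du=(I-T_1)^2\le4(I-T)^2. \tag{15}$$

Apply (10) to $T$, $T_1$ and $P_u$. For $c\ge k$ we obtain

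$$\int\phi^*\Theta_c\phi\,d\gamma\ge2-\beta_c\|(I-T)\phi\|^2-\frac{x+c+\tau_c}{s_c}.$$

For $c<k$ we bound the left side below by zero.

The diagram $\lambda$ has $\lambda_k=x+k-1$ columns of height at least $k$. The diagram $\mu$ has these columns and one more, of height $k$, and $x+k+\tau_k\ge0$. Summing over columns and using (14), we find

$$E\operatorname{tr}\rho\Lambda\ge E\Big[2(x+k-1)-\sum_{c\in\mu',\,c\ge k}\frac{x+c+\tau_c}{s_c}\Big]-b\,E\sum_{c\in\mu'}\beta_c. \tag{16}$$

In the last term we also used that $\beta_c$ is nondecreasing in $c$.

We evaluate (16) by means of the relations

$$\sum_{c\in\mu',\,c\ge k}\frac1{s_c}=1,\qquad E\Big(\frac{\mathbf 1\{k\le c\}}{s_c}\,\Big|\,\mu\Big)=\frac cm,\qquad 2E(k-1\mid\mu)\ge\frac1m\sum_{c\in\mu'}c(c-1). \tag{17}$$

In the second relation, $c$ is the height of any column of $\mu$.

For the first, (9) gives

$$\frac{\mu_c-\mu_{c+1}}{s_c}=\frac{l_k-l_{c+1}}{s_{c+1}}-\frac{l_k-l_c}{s_c}\quad(k\le c<d),\qquad \frac{\mu_d}{s_d}=\frac{l_d}{l_k},$$

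and the sum telescopes to $1$.

By (8) and (9), the conditional expectation in the second relation equals

$$\frac1m\sum_{k\le c}\ \prod_{i\le c,\ i\ne k}\Big(1-\frac1{l_k-l_i}\Big).$$

Rows from which no box can be removed contribute zero, because for them $k<c$ and $l_k-l_{k+1}=1$. The sum equals $c$, as one sees from the coefficient of $1/z$ at infinity in the partial fraction expansion of $\prod_{i\le c}(1-1/(z-l_i))$.

The third relation holds because the hook walk never moves up.

Substitute (17) in (16) and use $\sum_{c\in\mu'}c=m$. This gives

$$E\operatorname{tr}\rho\Lambda\ge n\operatorname{tr}\rho^2-1-E\sum_{c\in\mu'}\Big(\frac{c\tau_c}m+b\beta_c\Big).$$

Together with (13) and $a^2\le a$, we obtain

$$R(\hat\rho_{T,a},\rho)\le\Big(1-\frac{an}m\Big)^2\operatorname{tr}\rho^2+\frac{2a}m+\frac a{m^2}E\sum_{c\in\mu'}\big[c(c+2\tau_c)+2mb\beta_c\big]. \tag{18}$$

*Step 3: the sum over columns.* Let $\ell$ be the number of rows of $\mu$, and put

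$$W=\int_0^1(\ell-r_u)_+\,du-mb .$$

We have $\int_0^1r_u\,du=\operatorname{tr}(2T_1-T_1^2)$ and $T_1\le T^2$. For a column of height $c\ge8$ it follows that

$$c+2\tau_c=2\operatorname{tr}T_1+\int_0^1(c-r_u)_+\,du\le2D+mb+W .$$

For such a column we also have $2mb\beta_c\le c\,mb$. Columns with $c\le7$ are bounded directly. Thus for every column,

$$c(c+2\tau_c)+2mb\beta_c\le c\,\big(2D+2mb+\max(7,W)\big). \tag{19}$$

To bound $W$, use the word in (d). Put $y_u=m\operatorname{tr}\rho(I-P_u)$. The letters other than the $r_u$ most probable ones have total probability at most $y_u/m$. The expected number of strictly decreasing subsequences of length $j$ formed from them is at most $y_u^j/j!^2$.

There is such a subsequence of length $(\ell-r_u)_+$, and each of its subsequences is again decreasing. Hence

$$E\,2^{(\ell-r_u)_+}\le\sum_{j\ge0}\frac{y_u^j}{j!^2}\le e^{2\sqrt{y_u}}\le2^{\,9+y_u/4}.$$

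By (15), $\int_0^1y_u\,du\le4mb$. Jensen's inequality now gives $E2^W\le2^9$, and then

$$E\max(7,W)\le\log_2(2^7+2^9)<10.$$

With (18) and (19) this proves (6).

*Step 4: infinite dimension.* Choose an eigenbasis of $T$. Compress $T$ and $\rho$ to the first $d$ basis vectors, and normalize the state. Then (6) holds for the resulting pair $T^{(d)},\rho^{(d)}$.

As $d\to\infty$, $\rho^{(d)}\to\rho$ in trace norm, so the laws of $(\lambda,Y)$ converge in total variation. For large $d$ the operators $T_1$ and $P_u$ are unchanged. Almost surely $T^{(d)}Y_c\to TY_c$, and both eventually have rank $\min(c,\operatorname{rank}T)$. The estimators therefore converge almost surely. Their norms are at most $1$, so (6) passes to the limit. ∎

*Proof of Proposition 2.* We work on the support of $\sigma$, where $\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with all $\sigma_j>0$. Define the complete symmetric polynomials $h_r=h_r(z_1,\dots,z_d)$ by

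$$\sum_{r\ge0}h_rv^r=\prod_j(1-z_jv)^{-1}.$$

As a function of $(\log z_j)$, $\log h_m$ is the cumulant function of an exponential family on the nonnegative integer vectors with sum $m$. The mean of a finite exponential family ranges over the relative interior of its convex support. We can therefore choose $z_j>0$ with

$$m\sigma_j=\frac{z_j}{h_m}\frac{\partial h_m}{\partial z_j}=\sum_{i=1}^mz_j^i\,\frac{h_{m-i}}{h_m}. \tag{20}$$

Rescale the $z_j$ by a common factor so that $h_m=h_{m-1}$.

The sequence $(h_r)$ is a convolution of geometric sequences, so it is log-concave. Hence $1=h_0\le h_1\le\dots\le h_m$. Also $z_j\le1$, because $h_m\ge z_jh_{m-1}$. Now (20) gives $m\sigma_j(1-z_j)\le z_j$. With $C=\operatorname{diag}(z_j)$ and $t=\operatorname{tr}C=h_1$, we conclude that

$$C\le I,\qquad t\ge1,\qquad t/m\ge\varepsilon(\sigma). \tag{21}$$

Let $E_C$ denote expectation for a centred complex normal vector $g$ with covariance $C$. Then $E_C\|g\|^{2r}=r!\,h_r$. Give $g$ the density $\|g\|^{2m}/(m!\,h_m)$ with respect to this normal law, and let $\pi_\sigma$ be the law of

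$$\rho=gg^*/\|g\|^2 .$$

Its mean is diagonal. Differentiating $E_C\|g\|^{2m}=m!\,h_m$ with respect to $z_j$ and using (20) shows that $\nu(\pi_\sigma)=\sigma$.

Take any measurement. Its compression to $(\mathbb C^d)^{\otimes n}$ has a positive semidefinite density with respect to its trace. The likelihood of an outcome is therefore $G(g)/\|g\|^{2n}$, where $G$ is a sum of squared moduli of holomorphic polynomials. The posterior means of $\rho$ and of $\|g\|^{-2}$ are

$$\bar\rho=\frac{E_C\,G\,gg^*}{E_C\,G\|g\|^2},\qquad u=\frac{E_C\,G}{E_C\,G\|g\|^2}.$$

For a holomorphic polynomial $f$ and a vector $v$,

$$E_C|f|^2|v^*g|^2\ge v^*Cv\;E_C|f|^2 .$$

To see this, expand $f$ in monomials of independent standard normal coordinates, the first of which is proportional to $v^*g$. Hence $\bar\rho-uC$ is positive, with trace $1-ut$. Since $C\le I$,

$$\|\bar\rho\|^2\le(1-ut)^2+2u(1-ut)+u^2t=1-2u(t-1)+u^2t(t-1).$$

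Averaging over outcomes, and using Jensen's inequality for the second moment, we have

$$Eu=\frac{n!\,h_n}{m!\,h_m}=\frac1m,\qquad Eu^2\le E\|g\|^{-4}=\frac{(n-1)!\,h_{n-1}}{m!\,h_m}\le\frac1{nm}.$$

As $ut\le1$, it follows that $t\le m$, and so $(t-1)/n\le t/m$. The posterior mean minimizes the posterior risk. Therefore

$$r(\hat\rho,\pi_\sigma)\ge1-E\|\bar\rho\|^2\ge\frac{2(t-1)}m-\frac{t(t-1)}{nm}\ge\kappa\Big(\frac tm\Big)-\frac2m .$$

Since $\kappa$ increases on $[0,1]$, (21) completes the proof. ∎

## 3. Minimax estimate

We now place the constraint on $\rho$ itself. Let $e_0,e_1,\dots$ be an orthonormal basis of $H$. Let $\omega_j\ge0$ be energy levels with $\omega_0=0$, and let $L>0$. Put

$$\mathcal G=\Big\{\rho\in\mathcal S:\ \sum_j\omega_j\rho_{jj}\le L\Big\}. \tag{22}$$

**THEOREM 2.** *For the set (22), every $n\ge1$ and every $0<\delta<1$,*

$$(1-\delta)\kappa(\varepsilon_\Gamma)-\frac{35\log m}{\delta^2m}\le\inf_{\hat\rho}\sup_{\rho\in\mathcal G}R(\hat\rho,\rho)\le\sup_{\rho\in\mathcal G}R(\hat\rho_\Gamma,\rho)\le\kappa(\varepsilon_\Gamma)+\frac{13}m .$$

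*In particular, if $n\varepsilon_\Gamma/\log n\to\infty$, then $\hat\rho_\Gamma$ is asymptotically minimax and the minimax risk is asymptotic to $\kappa(\varepsilon_\Gamma)$.*

*Proof.* Point masses on $\mathcal G$ belong to $\Gamma$, so the upper bound follows from Theorem 1. For the lower bound we show that a suitable prior $\pi_\sigma$ is almost concentrated on $\mathcal G$.

Let $\sigma$ be diagonal and of finite rank. Consider a monomial $N=\prod_j\rho_{jj}^{p_j}$ of degree $r<m$, in the coordinates of the support of $\sigma$. Let $\tilde z$ be the list in which $z_j$ occurs $p_j+1$ times. Tilting an exponential variable by its $p_j$th power turns it into a sum of $p_j+1$ such variables. Therefore

$$E_{\pi_\sigma}N=\frac{(m-r)!\,h_{m-r}(\tilde z)}{m!\,h_m(z)}\prod_jp_j!\,z_j^{p_j},$$

and hence

$$\frac{E_{\pi_\sigma}N\rho_{jj}}{E_{\pi_\sigma}N}=\frac{p_j+1}{m-r}\sum_{i=1}^{m-r}z_j^i\,\frac{h_{m-r-i}(\tilde z)}{h_{m-r}(\tilde z)}.$$

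By log-concavity, $h_{s-1}/h_s$ is nondecreasing in $s$. It does not increase when a variable $v>0$ is appended, because

$$h_s(z,v)=\sum_{i=0}^sv^ih_{s-i}(z)\ge\frac{h_s(z)}{h_{s-1}(z)}\,h_{s-1}(z,v).$$

Comparison with (20) gives

$$E_{\pi_\sigma}N\rho_{jj}\le\frac m{m-r}(p_j+1)\sigma_j\,E_{\pi_\sigma}N. \tag{23}$$

Put $p=\lceil2\delta^{-1}\log m\rceil$ and $q=4p/\delta$. Then $2q+4\le35\delta^{-2}\log m$. We may assume $q\le m$, since otherwise the asserted lower bound is negative.

Take $\xi\in\mathcal G$. Using a diagonal filter in (2), we get

$$\varepsilon(\xi)\le\sum_j\frac{\xi_{jj}}{1+m\xi_{jj}}. \tag{24}$$

Define a diagonal state $\sigma$ as follows. Put $\sigma_j=(1-\delta)\xi_{jj}$ if $1\le j\le d$ and $\omega_j\xi_{jj}\le L/q$. Put $\sigma_j=0$ for all other $j\ge1$, and give the remaining mass to $e_0$. Fewer than $q$ indices have $\omega_j\xi_{jj}>L/q$. By (24),

$$\varepsilon(\sigma)\ge(1-\delta)\varepsilon(\xi)-q/m-o(1)\qquad(d\to\infty).$$

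Let $\Omega=\sum_j\omega_j\rho_{jj}$. Apply (23) to the monomials of $\Omega^r$. For $r<p$ this gives

$$E_{\pi_\sigma}\Omega^{r+1}\le L\,\frac{1-\delta+p/q}{1-p/m}\,E_{\pi_\sigma}\Omega^r\le L(1-\delta/2)\,E_{\pi_\sigma}\Omega^r .$$

By Markov's inequality, $\pi_\sigma(\Omega>L)\le(1-\delta/2)^p\le1/m$.

Projecting an estimator onto the closed convex set $\{A\ge0:\operatorname{tr}A\le1\}$ does not increase its loss, and makes the loss at most $2$. Proposition 2 therefore gives, for every estimator,

$$\sup_{\rho\in\mathcal G}R(\hat\rho,\rho)\ge\kappa(\varepsilon(\sigma))-\frac4m\ge(1-\delta)\kappa(\varepsilon(\xi))-\frac{2q+4}m-o(1).$$

Here we used that $\kappa$ is concave, increasing and $2$-Lipschitz on $[0,1]$, with $\kappa(0)=0$. Let $d\to\infty$ and take the supremum over $\xi$. ∎

## 4. Examples

In the following two cases $\varepsilon_\Gamma$ can be evaluated directly.

**EXAMPLE 1.** Let $\dim H=\infty$, and take $\omega_j=j^{2s}$ in (22), with $s>0$ and $L>0$ fixed. This is the Sobolev class of smoothness $s$, with states of all ranks allowed. Define $J$ by

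$$\sum_{j\ge1}j^{2s}\big((J/j)^s-1\big)_+=mL,$$

and put $t_j=(1-(j/J)^s)_+$ for $j\ge0$. Then $J^{2s+1}\sim mL(s+1)(2s+1)/s$.

For $T=\operatorname{diag}(t_j)$ and $\sigma\in\mathcal G$ we have

$$\operatorname{tr}\sigma(I-T)^2\le LJ^{-2s}=\frac1m\sum_jt_j(1-t_j).$$

By (2), $\varepsilon_\Gamma\le m^{-1}\sum_{j\ge0}t_j$.

Conversely, the numbers $\sigma_j=((J/j)^s-1)_+/m$, $j\ge1$, have sum $o(1)$. For large $n$, adding the remaining mass at $e_0$ gives a state in $\mathcal G$. Hence $\varepsilon_\Gamma\ge m^{-1}\sum_{j\ge1}t_j$. Thus

$$\varepsilon_\Gamma=\frac{s}{s+1}\,\frac Jm+O(1/m).$$

By Theorems 1 and 2, both the $\Gamma$-minimax risk and the minimax risk are asymptotic to

$$2\big((2s+1)L\big)^{1/(2s+1)}\Big(\frac{s}{(s+1)n}\Big)^{2s/(2s+1)}.$$

The constant is twice that of Pinsker (1980) for the sequence model with the same weights. For $s=1/2$ the constraint bounds the mean photon number. In this case $J=\sqrt{6mL}+O(1)$, and

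$$R_\Gamma=\sqrt{\frac{8L}{3n}}+O(1/n).$$

**EXAMPLE 2.** Let $2\le d=\dim H<\infty$. Suppose a source is meant to prepare the unit vector $e_0$, and its average fidelity is at least $1-\eta$, where $0\le\eta\le1-1/d$. Then $\mathcal G=\{\sigma:\sigma_{00}\ge1-\eta\}$.

By (24) and concavity, $\varepsilon(\sigma)$ is largest at the diagonal state with $\sigma_{00}=1-\eta$ and all other diagonal entries equal. Hence

$$\varepsilon_\Gamma=\frac{1-\eta}{1+m(1-\eta)}+\frac{\eta(d-1)}{d-1+m\eta},$$

and (5) gives the $\Gamma$-minimax risk to within $13/m$ for all $n$, $d$ and $\eta$ in this range.
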